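# A short proof of the winding-number condition for minimum phase of biased band-limited signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E(t)$ be a nonzero constant plus a signal whose spectrum is integrable and confined to a bounded interval of nonnegative frequencies, and suppose that $E(t)$ has no real zeros. We give a short proof of Mecozzi's theorem for such fields: the number of zeros of $E$ in the lower half plane equals the clockwise winding number of $E(t)$ around the origin, and the phase is given by the logarithmic Hilbert transform of the intensity exactly when this number is zero. Both statements are read from one function, the phase carried along the rays that leave a point of the real axis. The proof uses calculus and power series. It does not invoke the argument principle, Cauchy's theorem, or the Kramers–Kronig relations.

## I. Introduction

Recovering the phase of a field from its intensity requires some prior knowledge of the field. The classical assumption is that of minimum phase, meaning that the analytic continuation of the field has no zeros in a half plane [1]–[3]. Mecozzi [4] showed that, for a class of band-limited single-sideband signals with a nonzero bias and no real zeros, this assumption can be tested on the real axis. The zeros are counted by the windings of $E(t)$ around the origin, as in Nyquist's criterion [5]. When the winding number is zero, a logarithmic Hilbert transform returns the phase. This result underlies the Kramers–Kronig receiver [6].

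The proof in [4] has three stages. The argument principle counts the zeros. A second contour integral shows that $\log(E/\bar E)$, where $\bar E$ is the bias, has a one-sided spectrum. A limit of distributions then converts this into a Hilbert transform. The shortest route we know replaces the last two stages by Cauchy's theorem on an indented contour, applied to an analytic logarithm of the field, as in [7, Sec. III and Appendix]. It still needs two separate contour arguments, with the construction of the logarithm between them.

Here we replace all three steps by one lemma of calculus. We fix a real time $t$ and follow the phase of a zero-free function along the rays from $t$ into the lower half plane. Comparing the two horizontal rays gives the winding number. Averaging over all the rays gives the Hilbert transform.

The ingredients are old. The reflection of zeros across the real axis, and the resulting correction to the phase, are classical [2], [7], and the reflection is also used in [4, Theorem 5]. Counting zeros through continuous choices of the argument is the approach of Beardon's book [8]. A computation in polar coordinates takes the place of Cauchy's theorem in Gauss's third proof of the fundamental theorem of algebra [9]; see also [10]. Our contribution is the arrangement that draws the count and the phase formula from the same integral, which we have not seen elsewhere.

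Section II contains the complete proof. Section III compares it with the earlier ones, and Section IV checks the signs on an example.

## II. The winding-number condition for minimum phase

Let $\Pi=\{z:\operatorname{Im}z\le0\}$. A function is *analytic on* $\Pi$ if it is given by a convergent power series near each point of $\Pi$. A dot denotes a derivative, an asterisk the complex conjugate, and $\operatorname{Arg}$ the principal argument.

A *phase* of a continuous function $f$ without zeros is a continuous real function $\psi$ such that $f=|f|e^{i\psi}$. We use two facts.

- **(P1)** On a connected set, two phases of $f$ differ by a constant multiple of $2\pi$. Indeed, their difference is continuous with values in $2\pi\mathbb Z$.
- **(P2)** If $f$ is continuously differentiable on an interval, integrating $\operatorname{Im}(\dot f/f)$ from any argument of $f$ at one point gives a phase. Indeed, $f\exp(-\int\dot f/f)$ has zero derivative.

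The logarithmic Hilbert transform of $F$ is

$$
\begin{aligned}
\mathcal L[F](t)&=\frac1{2\pi}\,\mathrm{p.v.}\!\int_{-\infty}^{\infty}\frac{\log|F(t')|^2}{t'-t}\,dt'\\
&=\lim_{r\to\infty}\frac1\pi\int_0^r\log\left|\frac{F(t+s)}{F(t-s)}\right|\frac{ds}{s},
\end{aligned}\tag{1}
$$

where the principal value is symmetric about $t$, both at $t$ and at infinity. It depends only on the intensity $|F|^2$ on the real axis, and does not change when the intensity is multiplied by a positive constant.

**Lemma 1.** *Let $F$ be analytic and without zeros on $\Pi$, with $F(z)\to1$ as $|z|\to\infty$ in $\Pi$. Then $\mathcal L[F](t)$ exists for every real $t$, is a phase of $F$ on $\mathbb R$, and tends to $0$ as $t\to\pm\infty$.*

*Proof.* Outside a bounded part of $\Pi$ we have $\operatorname{Re}F>0$. There $\operatorname{Arg}F$ is a phase of $F$, and it tends to $0$ at infinity. By (P1) and (P2), $F$ has a phase $\psi$ on $\mathbb R$ that equals $\operatorname{Arg}F$ near $-\infty$.

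Fix $t\in\mathbb R$ and write $z=t+se^{-i\theta}$. For $r\ge0$ and $0\le\theta\le\pi$, define

$$
\Psi(r,\theta)=\psi(t)+\int_0^r\operatorname{Im}\left[e^{-i\theta}\frac{\dot F(z)}{F(z)}\right]ds. \tag{2}
$$

This function is jointly continuous, and by (P2) it is a phase of $F(t+re^{-i\theta})$. By (P1), $\Psi(r,0)=\psi(t+r)$ and $\Psi(r,\pi)=\psi(t-r)$.

For each large $r$, the phases $\Psi(r,\theta)$ and $\operatorname{Arg}F(t+re^{-i\theta})$ agree at $\theta=\pi$, hence for all $\theta$ by (P1). Therefore

$$
\Psi(r,\theta)\to0\quad\text{as } r\to\infty,\text{ uniformly in }\theta. \tag{3}
$$

Taking $\theta=0$ gives $\psi(+\infty)=0$.

Now average (2) over $\theta$. The integrand is continuous on $[0,r]\times[0,\pi]$, so we may integrate in $\theta$ first. Since $\partial z/\partial\theta=-ise^{-i\theta}$, the chain rule shows that for $s>0$ the integrand equals $s^{-1}\partial_\theta\log|F(z)|$. Hence

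$$
\frac1\pi\int_0^\pi\Psi(r,\theta)\,d\theta
=\psi(t)-\frac1\pi\int_0^r\log\left|\frac{F(t+s)}{F(t-s)}\right|\frac{ds}{s}. \tag{4}
$$

By (3) the left side tends to $0$, so $\mathcal L[F](t)$ exists and equals $\psi(t)$. ∎

We now turn to signals. With the Fourier convention $\tilde f(\omega)=\int f(t)e^{i\omega t}dt$ of [4], we consider the fields

$$
E(z)=\bar E+E_s(z),\qquad E_s(z)=\int_0^{2\pi B}\tilde E_s(\omega)e^{-i\omega z}\frac{d\omega}{2\pi}, \tag{5}
$$

where $0<B<\infty$, the spectrum $\tilde E_s$ is integrable, and $\bar E=|\bar E|e^{i\bar\phi}\ne0$. By the Cauchy–Schwarz inequality, $E_s$ can be any finite-energy signal with spectrum in $[0,2\pi B]$. This includes the class $\tilde{\mathcal C}_\beta(0,B)$ of [4], which consists of finite sums of modulated root-raised-cosine pulses with roll-off $0<\beta\le1$. It also includes the sinc pulses obtained for $\beta=0$.

**Theorem 1.** *Let $E$ be of the form (5), with $E(t)\ne0$ for all real $t$. Then $E$ has finitely many zeros in the lower half plane. List them, with multiplicity, as $z_k=t_k-i\tau_k$, where $\tau_k>0$ and $k=1,\dots,N$. The phase $\phi$ of $E$ on $\mathbb R$ with $\phi(-\infty)=\bar\phi$ is given at every $t$ by*

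$$
\phi(t)=\bar\phi+\mathcal L[E](t)-2\sum_{k=1}^N\theta_k(t),\qquad
\theta_k(t)=\frac\pi2+\arctan\frac{t-t_k}{\tau_k}, \tag{6}
$$

*and*

$$
\frac{\phi(-\infty)-\phi(+\infty)}{2\pi}=N. \tag{7}
$$

*That is, the trajectory of $E(t)$, which starts and ends at $\bar E$, has clockwise winding number $N$ around the origin.*

*Proof.* Expanding the exponential in (5) gives a power series for $E$ that converges everywhere. Moreover, $E_s(z)\to0$ as $|z|\to\infty$ in $\Pi$, by the usual Riemann–Lebesgue argument. Indeed, $|e^{-i\omega z}|\le1$ for $\omega\ge0$ and $z\in\Pi$. So a step-function spectrum gives $E_s(z)=O(1/|z|)$, and approximating $\tilde E_s$ by step functions in $L^1$ approximates $E_s$ uniformly on $\Pi$.

The zeros of $E$ in $\Pi$ therefore lie in a compact set. The zeros of a nonzero power series are isolated and of finite order, so $N$ is finite. After cancellation of the factors $z-z_k$, the function

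$$
F(z)=\frac{E(z)}{\bar E}\prod_{k=1}^N\frac{z-z_k^*}{z-z_k} \tag{8}
$$

satisfies the hypotheses of Lemma 1. For real $t$ we have $z_k-t=|z_k-t|e^{-i\theta_k(t)}$, so

$$
E(t)=\bar E\,F(t)\exp\Big[-2i\sum_{k=1}^N\theta_k(t)\Big]. \tag{9}
$$

Thus $\mathcal L[E]=\mathcal L[F]$, and by Lemma 1 the right side of (6) is a phase of $E$. As $t$ runs over $\mathbb R$, each $\theta_k$ increases from $0$ to $\pi$, while $\mathcal L[F]$ tends to $0$ at both ends. This phase therefore goes from $\bar\phi$ to $\bar\phi-2\pi N$, which proves (6) and (7). ∎

The field is of *minimum phase* when $N=0$. The necessary and sufficient condition of [4] follows at once.

**Corollary 1.** *For a field of the form (5) without real zeros, the following are equivalent:*

1. *$E$ is of minimum phase;*
2. *the winding number of $E(t)$ around the origin is zero;*
3. *$\phi(t)=\bar\phi+\mathcal L[E](t)$ for every real $t$.*

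*Two such fields that satisfy these conditions and have the same intensity differ by a constant phase factor.*

*Proof.* Conditions 1 and 2 are equivalent by (7). Conditions 1 and 3 are equivalent by (6), because every $\theta_k$ is positive. The last statement follows from condition 3, since $\mathcal L[E]$ depends only on the intensity. ∎

This proves Theorems 1 and 3 of [4]. As printed, the first of these also assumes that the trajectory does not encircle the origin. That assumption is not used in its proof, and we have omitted it. The hypothesis $\bar E\ne0$ belongs to both theorems. We make no claim about the unbiased case, which [4] discusses informally as a limit.

Theorem 2 of [4], on the spectrum of the logarithm, is an intermediate step there and was not needed here. For completeness we recover it from the same function $\Psi$.

**Corollary 2.** *Let $E$ be of the form (5), without real zeros and with winding number zero, and let $E_s\in L^1\cap L^2$ on the real axis. Then $E=\bar Ee^{G}$, where $G$ is analytic on $\Pi$ and tends to $0$ at infinity. On the real axis $G\in L^1\cap L^2$, and $\tilde G(\omega)=0$ for $\omega<0$.*

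*Proof.* By Theorem 1, $F=E/\bar E$ satisfies the hypotheses of Lemma 1. Take $t=0$ in (2) and set

$$
G(re^{-i\theta})=\log|F(re^{-i\theta})|+i\Psi(r,\theta).
$$

This is a continuous logarithm of $F$ on $\Pi$, so near each point it agrees with an analytic branch. For large $|z|$ it is the principal logarithm of $1+E_s/\bar E$, and $|G|\le2|E_s/\bar E|$. This gives the decay and the integrability.

For $\omega<0$, put $h(z)=G(z)e^{i\omega z}$, so that $|h(t-iy)|=|G(t-iy)|e^{-|\omega|y}$. Integrate the identity $\partial_yh(t-iy)=-i\,\partial_th(t-iy)$ over $|t|\le r$ and $0\le y\le Y$, and let $Y\to\infty$. We obtain

$$
\int_{-r}^{r}h(t)\,dt=i\int_0^\infty\big[h(r-iy)-h(-r-iy)\big]\,dy. \tag{10}
$$

The right side is at most $2|\omega|^{-1}\sup\{|G(z)|:z\in\Pi,\ |z|\ge r\}$ in modulus. This tends to $0$ as $r\to\infty$, so $\tilde G(\omega)=0$. ∎

## III. Comparison with the earlier proofs

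All three routes below start from the limit $E(z)\to\bar E$ in $\Pi$. The table lists what each uses afterwards to reach Corollary 1.

| Step | Proof in [4] | Shortened as in [7] | This paper |
|---|---|---|---|
| Zero count | Argument principle | Argument principle | Division (8), and $\theta=0$ in (3) |
| Analytic logarithm on $\Pi$ | Required | Required | Not used |
| Phase formula | Cauchy's theorem, a Jordan estimate, integrability of the logarithm, and a limit of distributions | Cauchy's theorem on an indented contour, with limits on a small and a large arc | Average of (3) over $\theta$ |

If the argument principle is taken for granted, (7) follows in a few lines. But (7) is itself the argument principle for a half plane, so the proof of that principle belongs in the comparison. The usual proof factors out the zeros, applies Cauchy's theorem to the remaining logarithmic derivative, and uses (P2) to identify the integral with a winding number. We keep the factorization and (P2), and use (P1) in place of Cauchy's theorem. In this respect our count is close to the topological treatment in [8].

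The main saving comes after the count. The earlier routes begin a second argument at that point, whereas here the phase formula costs only equation (4). That equation is, in substance, the real part of the classical indented-contour identity. Because the rays start at the observation time $t$, the Hilbert kernel $1/s$ appears through the chain rule, in an integrand already known to be continuous. There is consequently no pole to avoid and no small arc to estimate. The convergence of the principal value at every $t$ comes out of the same equation, with no assumption on the rate of decay of $E_s$.

## IV. A closed-form check

The proof of Theorem 1 uses (5) only to show that $E$ is analytic on $\Pi$ and tends to $\bar E$ there. We can therefore check its signs on the rational function

$$
E(t)=\frac{a+it}{1+it},\qquad a\in\mathbb R\setminus\{0\},
$$

which has $\bar E=1$ and a single zero, at $ia$. We take $\bar\phi=0$. Integrating the elementary identity

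$$
\frac1\pi\,\mathrm{p.v.}\!\int_{-\infty}^\infty\frac{b}{t'^2+b^2}\,\frac{dt'}{t'-t}=-\frac{t}{t^2+b^2},\qquad b>0,
$$

from $b=1$ to $b=|a|$ gives $\mathcal L[E](t)=\arctan(t/|a|)-\arctan t$.

For $a>0$ we have $N=0$, and this is indeed the phase of $E$. For $a<0$ we have $N=1$, and the phase is $-\pi-\arctan(t/|a|)-\arctan t$. It equals $\mathcal L[E]-2\theta_1$ and decreases from $0$ to $-2\pi$, as (6) and (7) require.

## V. Conclusions

For a field with a nonzero bias, no real zeros, and a signal spectrum that is integrable and confined to $[0,2\pi B]$, the winding-number condition and the phase reconstruction formula have a common source. Once the zeros are reflected out of the lower half plane, the phase carried along every ray tends to the same limit. The two horizontal rays give the zero count, and the average over all rays gives the logarithmic Hilbert transform.
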